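# An Approximation Ratio below Two for Cell Suppression in General 2-Dimensional Tables with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the secondary cell suppression problem for general two-dimensional tables, i.e., tables whose entries have no bounds known to the attacker. The task is to add edges of minimum weight to a given edge set so that every given edge lies on a cycle. Classical network design methods approximate this problem within a factor of 2. We give a deterministic 1.99-approximation algorithm for tables in which all internal cells can be suppressed and the weights lie in $[1,W]$. The ratio does not depend on $W$, and the running time is polynomial for every fixed $W$. Nothing is assumed about the position of the sensitive cells. The result follows from a guarantee for arbitrary graphs and nonnegative weights, which has ratio 1.9898 and an additive error term. Whether that term can be removed for unrestricted weights remains open.

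**Keywords:** Statistical Disclosure Control, Cell Suppression, Bridgeless Subgraphs, Approximation Algorithms.

## 1 Introduction

Before releasing a table, a statistical office blanks out the *sensitive* cells, whose values would expose individual respondents. Row and column totals usually allow these values to be recomputed, so further cells must be withheld. These *secondary suppressions* destroy harmless information, and the office wants to lose as little of it as possible.

| Region | Food | Metals | Textiles | Total |
|---|---|---|---|---|
| North | **−4** | (9) | 6 | 11 |
| Centre | (3) | **12** | −2 | 13 |
| South | 8 | −5 | 7 | 10 |
| Total | 7 | 16 | 11 | 34 |

Figure 1: Net profits. Sensitive cells are in bold, and secondary suppressions are in parentheses.

In Figure 1, one can add any amount to the two bold entries and subtract it from the two entries in parentheses without changing a total. Hence withholding these four cells protects both sensitive ones. Profits can have either sign, so this is a *general* table. Given a weight for each cell, the *Cell Suppression Problem* (CSP) asks for secondary suppressions of minimum total weight that protect all sensitive cells. Throughout the paper we consider general tables only.

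Heuristics for cell suppression were developed by Cox [6], Kelly, Golden and Assad [12], and Carvalho, Dellaert and Osório [4]. Gusfield [9] solved the case in which all cells can be suppressed at unit weight. Fischetti and Salazar [7] formulated CSP for general tables as the strongly $\mathcal{NP}$-hard *Minimum-Weight Bridgeless Subgraph Problem*, and used it as a relaxation within a branch-and-cut algorithm. They asked for further study of its structure.

The primal-dual method of Williamson, Goemans, Mihail and Vazirani [16] gives a 2-approximation for this problem, as does the iterative rounding of Jain [11]. Better ratios are known under structural restrictions. If the sensitive cells form a connected graph, the problem is (Steiner) tree augmentation; see Traub and Zenklusen [15], Ravi, Zhang and Zlatin [14], Cohen-Addad et al. [5], and Alimi, Byrka and Mömke [3]. Klein, Mathieu and Zhou [13] gave an approximation scheme for planar graphs. Under a bounded-weight assumption, Adjiashvili [1] first broke the factor 2 for tree augmentation, and the same has recently been done for 2-edge-connected spanning subgraphs [18].

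These results do not cover an arbitrary pattern of sensitive cells, where an optimal solution can have many components and we do not know which cells share one. To our knowledge, no ratio below 2 was known for such patterns, even for the tables used as benchmarks in [4, 7], whose weights range from 1 to 10.

In this paper we obtain ratio 1.99, in polynomial time for every fixed $W$, when all internal cells can be suppressed and the weights lie in $[1,W]$. For arbitrary instances our guarantee contains an additive term, so we do not break the factor 2 for unrestricted weights.

Our starting point is the method of [16]. Two further ideas come from the work on Steiner forests of Ahmadi et al. [2] and Gupta and Traub [8]. One is to serve self-sufficient groups of demands separately. The other is to contract small structures that save more dual value than they cost, as in the relative greedy method of Zelikovsky [17]. In a table, however, a group that can be protected cheaply on its own may still carry a cycle protecting other cells, so serving it separately can be a loss. We handle this by making such decisions for whole price classes while the dual grows. We then use a cycle cover to cut the optimal solution into small pieces that are useful at all stages of the growth.

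Section 2 gives the model and states the results. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 discusses what remains open.

## 2 The bridgeless subgraph model

Let $G=(V,E)$ have a node for each row and column, and an edge for each cell that is sensitive or can be suppressed. The marginal row and column are treated like the others, or omitted if all totals must be published. Let $PS\subseteq E$ be the set of *sensitive edges*. The other edges are called *links* and have weights $w_e\ge 0$. Sensitive edges have weight 0. A ratio for this objective remains valid if the weights of the sensitive cells are also counted.

A suppressed cell of a general table is protected if and only if it lies on a cycle of suppressed cells [4, 7, 9]. Accordingly, a set $F$ of links is *feasible* if every sensitive edge lies on a cycle of $PS\cup F$. Let $OPT$ be the minimum weight of a feasible set. Each 2-edge-connected component of $G$ can be treated separately, so we assume that $G$ is 2-edge-connected. We do not need $G$ to be bipartite.

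For distinct $u,v\in V$, fix a minimum-weight union $C_{uv}$ of two edge-disjoint $u$–$v$ paths. It can be found by a min-cost flow computation. Let
$$D:=\max_{u\ne v} w(C_{uv}).$$

**Theorem 2.1** *For every fixed integer $k\ge1$ there is a deterministic polynomial-time algorithm that, for any 2-edge-connected graph and nonnegative weights, finds a feasible set of weight at most*
$$1.9898\,OPT+\frac{4ND}{k},$$
*where $N$ is the smallest number of links in an optimal solution. The running time is $|E|^{O(k^3)}$ times a polynomial in the input size.*

**Corollary 2.1** *Fix $W\ge1$. Consider general tables with at least two rows and two columns in which every internal cell can be suppressed, either all or none of the totals can be suppressed, and all links have weight in $[1,W]$. On these tables, CSP has a deterministic polynomial-time 1.99-approximation algorithm.*

**Proof.** Here $G$ is complete bipartite. Any two nodes lie on a 4-cycle, so $D\le4W$. Moreover $N\le OPT$. Apply Theorem 2.1 with $k=\lceil 80000\,W\rceil$. □

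The same argument allows forbidden cells and arbitrarily large or small weights, as long as $D$ is at most a fixed multiple of the average weight $OPT/N$.

If $N=0$ or $D=0$, a solution of weight 0 is immediate. From now on we scale the weights so that $D=1$.

### 2.1 Critical sets and shrinking

For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. These edges *cross* $S$. Write $d(S):=|\delta(S)\cap PS|$, and call $S$ *critical* if $d(S)=1$. A set of links is feasible if and only if it crosses every critical set.

Given a set $X$ of links, contract all links of $X$ and then all cycles of sensitive edges. The resulting classes of nodes are the *supernodes of $X$*. The sensitive edges joining distinct supernodes form a forest. Its components with at least one edge are the *trees of $X$*, and its supernodes of degree one are the *leaves of $X$*. Thus $X$ is feasible exactly when it has no trees. We use three elementary properties.

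**(P1)** A critical set not crossed by $X$ is a union of supernodes of $X$ and contains a leaf of $X$.

Indeed, a cycle crosses a cut an even number of times, so no contracted cycle crosses this set. The set therefore contains one whole side of an edge of a tree.

**(P2)** If $X\subseteq Y$, each supernode of $Y$ is a union of supernodes of $X$. By (P1), each leaf of $Y$ contains a leaf of $X$. In particular, $Y$ has no more leaves than $X$.

**(P3)** A connected bridgeless subgraph of $G$ whose links belong to $X$ lies in a single supernode of $X$.

### 2.2 A degree inequality

We need the counting argument of [16] in a form that allows supernodes other than leaves to be counted.

**Lemma 2.1** *Let $X$ and $F$ be disjoint sets of links such that $X\cup F$ is feasible but $X\cup F\setminus\{f\}$ is infeasible for every $f\in F$. Let $\mathcal M$ be a family of supernodes of $X$ that includes all its leaves. Then*
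$$\sum_{S\in\mathcal M}|\delta(S)\cap F|\le 2|\mathcal M|.$$

**Proof.** Assume $F\neq\emptyset$. Each $f\in F$ has a *witness*, i.e., a critical set $S_f$ crossed by $f$ and by no other link of $X\cup F$. Choose the witnesses so as to minimize $\sum_f|S_f|\,|V\setminus S_f|$.

Suppose that $A=S_f$ and $B=S_g$ divide $V$ into four nonempty parts. The sum $d(A\cap B)+d(A\setminus B)$ is odd. After complementing $B$ if necessary, we may assume that $d(A\cap B)$ is odd. Since $d(A\cap B)+d(A\cup B)$ is even and at most 2, both $A\cap B$ and $A\cup B$ are critical. Each is therefore crossed by $X\cup F$.

No link crosses more of these two sets than it does of $A$ and $B$. Hence one is a witness for $f$ and the other for $g$. This replacement strictly decreases the sum, a contradiction.

Complement witnesses so that all avoid a fixed node. They now form a laminar family. Let $T$ be the inclusion tree of this family together with $V$, and assign each node of $G$ to the smallest member containing it. The edges of $T$ correspond to the links of $F$. As $f$ crosses only its own witness, its ends are assigned to the two ends of the corresponding edge of $T$. By (P1), each supernode of $X$ is assigned to a single vertex of $T$.

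Mark the vertices of $T$ that receive a member of $\mathcal M$. The nodes assigned to a vertex of degree one form a critical set not crossed by $X$, so that vertex is marked by (P1). All unmarked vertices thus have degree at least 2. Since $T$ is a tree, the marked vertices have total degree at most twice their number, which is at most $2|\mathcal M|$. This total degree bounds the sum in the statement. □

## 3 An approximation algorithm

A *plan* is a subset of $\{0,\dots,k-1\}\times\{0,\dots,k^2\}$. The algorithm performs the steps below for every plan and returns the lightest solution found.

### 3.1 Growth and purchases

We maintain a time $t$, an ordered list $\Lambda$ of links, and a *residual weight* $r_e$ for each link. Initially $t=0$, $\Lambda$ is empty, and $r=w$. The times $i/k$, for $i=0,\dots,k-1$, are *checkpoints*. While $\Lambda$ is infeasible, we execute the first applicable step among the following.

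1. **Purchase.** Suppose $t=i/k$ is a checkpoint not yet processed. A link set $Y$ *covers* a tree $K$ of $\Lambda$ if $K$ lies in one supernode of $\Lambda\cup Y$. The *price* $p(K)$ is the minimum of $r(Y)$ over covers with at most $k$ links, or $+\infty$ if there is none. A tree has *class* $j$ if $j/k\le p(K)<(j+1)/k$. We *buy*, simultaneously, all trees whose class $j$ is such that $(i,j)$ is in the plan. This means taking a cheapest such cover for each of them, *paying* the residual weights of the links in the union of these covers, setting those residual weights to 0, and appending the new links to $\Lambda$.

2. **Shrinking.** If a link $e$ with $r_e=0$ joins distinct supernodes of $\Lambda$, append it to $\Lambda$.

3. **Growth.** Increase $t$, and decrease each $r_e$ at a rate equal to the number of leaves of $\Lambda$ that $e$ crosses. Stop at the next checkpoint or when a decreasing residual weight reaches 0, whichever comes first.

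An execution of Step 3 is called a *phase*. There are at most $|E|+k$ phases. For phase $s$, let $\Delta_s$ be its duration, $\Lambda_s$ the current list, and $\mathcal L_s$ the family of leaves of $\Lambda_s$. Let $\Pi$ be the total payment in Step 1, and put
$$y:=\sum_s\Delta_s|\mathcal L_s|.$$

**Lemma 3.1** *The total duration of the phases is at most 1.*

**Proof.** Take a leaf in the last phase. Going backwards and using (P2), we obtain nested leaves $S_s\in\mathcal L_s$, one for each phase. Choose $u$ in the smallest and $v$ outside the largest. At least two edges of $C_{uv}$ cross each $S_s$, and at most one of them is sensitive. Hence phase $s$ decreases the residual weight of $C_{uv}$ by at least $\Delta_s$. Initially this weight is at most 1. □

### 3.2 Pieces and clean-up

An *item* is either a single link or the set of links of some $C_{uv}$. A *piece* is a union of at most $4k^3$ items, so there are $|E|^{O(k^3)}$ pieces. A piece $X$ *touches* a leaf if one of its links has an end in that leaf.

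Let $b_s(X)$ be the number of supernodes of $\Lambda_s\cup X$ that contain a member of $\mathcal L_s$ touched by $X$. Define
$$c(X):=w(X)+2\sum_s\Delta_s\,b_s(X).$$
For a family $\mathcal X$ of pieces, let $u_s(\mathcal X)$ be the number of members of $\mathcal L_s$ touched by no piece of $\mathcal X$, and define
$$\mathrm{val}(\mathcal X):=\sum_{X\in\mathcal X}c(X)+2\sum_s\Delta_s\,u_s(\mathcal X).$$

A family $\mathcal X$ is turned into a solution as follows. Let $Z$ be the union of its pieces, and start from the feasible set $Z\cup\Lambda$, where $\Lambda$ is the final list. Scan $\Lambda\setminus Z$ in reverse order, deleting each link whose removal preserves feasibility. Let $F\subseteq\Lambda\setminus Z$ be the set of surviving links.

**Lemma 3.2** *The feasible set $Z\cup F$ has weight at most $\Pi+\mathrm{val}(\mathcal X)$.*

**Proof.** Every link of $\Lambda$ ends with residual weight 0, so
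$$w(F)\le\Pi+\sum_s\Delta_s\sum_{S\in\mathcal L_s}|\delta(S)\cap F|. \tag{1}$$

Fix a phase $s$, and put $X_s:=Z\cup\Lambda_s$ and $F_s:=F\setminus\Lambda_s$. The set $X_s\cup F_s$ is feasible. When a link $f\in F_s$ was scanned, all of $X_s\cup F_s$ was still present and $f$ could not be deleted. Thus Lemma 2.1 applies to $X_s$ and $F_s$.

Let $\mathcal M_s$ consist of the supernodes of $X_s$ that contain a member of $\mathcal L_s$. By (P2), it includes all leaves of $X_s$. A link of $F$ that crosses a member of $\mathcal L_s$ belongs to $F_s$. Such a link crosses its witness, so by (P1) its ends lie in distinct supernodes of $X_s$. Therefore
$$\sum_{S\in\mathcal L_s}|\delta(S)\cap F|\le\sum_{S\in\mathcal M_s}|\delta(S)\cap F_s|\le2|\mathcal M_s|.$$
The leaves touched by a piece $X\in\mathcal X$ occupy at most $b_s(X)$ supernodes of $X_s$. Hence
$$|\mathcal M_s|\le u_s(\mathcal X)+\sum_{X\in\mathcal X}b_s(X).$$
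Substitute in (1) and add $w(Z)\le\sum_{X\in\mathcal X}w(X)$. □

### 3.3 Selecting the pieces

Let $\psi:[0,\infty)\to\mathbb R$ interpolate linearly the values
$$\psi(0)=1,\qquad\psi(0.1)=0.9049,\qquad\psi(0.2)=0.82,\qquad\psi(0.3)=0.75,$$
and be constant from 0.3 onwards. This function is convex and nonincreasing, and $\psi(z)\ge \exp(-z)$. Moreover,
$$z+2\psi(z)\le1.9098\qquad\text{for }z\in\{0.1,\,0.2,\,0.3\}. \tag{2}$$

We introduce a variable $\lambda_X\ge0$ for each piece and solve
$$\min\ \sum_Xc(X)\lambda_X+2\sum_s\Delta_s\sum_{S\in\mathcal L_s}\psi\Big(\sum_{X\text{ touches }S}\lambda_X\Big). \tag{3}$$
Since $\psi$ is convex and piecewise linear, this is a linear program of polynomial size.

**Lemma 3.3** *One can find in polynomial time a family $\mathcal X$ for which $\mathrm{val}(\mathcal X)$ is at most the optimal value of (3).*

**Proof.** Given an optimal $\lambda$, choose each piece independently with probability $\min\{1,\lambda_X\}$. If the pieces touching a leaf have total $\lambda$-value $z$, that leaf remains untouched with probability at most $\exp(-z)\le\psi(z)$. Thus the expected value of $\mathrm{val}(\mathcal X)$ is at most the optimum of (3). Conditional expectations are explicit sums of products, so we can fix the choices one at a time without increasing the expectation. □

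The solution associated with the plan is obtained by applying the clean-up of Section 3.2 to this family. There are $2^{k(k^2+1)}$ plans, so the running time is as stated in Theorem 2.1.

## 4 Analysis of the algorithm

Fix an optimal solution $O$ with $N$ links. The graph $PS\cup O$ is bridgeless, since a link lying on no cycle could be removed. Every link $e=[u,v]$ of $O$ has $w_e\le1$, since otherwise replacing it by the links of $C_{uv}$ would give a lighter feasible set by (P3). Each initial leaf is crossed by $O$. Hence there are initially at most $2N$ leaves and at most $N$ trees.

### 4.1 A good plan

For a run of Section 3.1, consider the graph $PS\cup O$ with the supernodes of $\Lambda_s$ contracted. Let $\kappa_s$ be the number of its components that contain a member of $\mathcal L_s$. Each such component contains at least two leaves, so $\kappa_s\le|\mathcal L_s|/2$. The purpose of the purchases is to improve the constant $1/2$.

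**Lemma 4.1** *There is a plan for which the following hold.*

*(a) Each pair $(s,S)$ with $S\in\mathcal L_s$ can be assigned to a link of $O$ crossing $S$, so that the total duration $y_e$ of the pairs assigned to $e$ is at most $w_e$. In particular, $\sum_{e\in O}y_e=y\le OPT$.*

*(b) $\Pi\le\frac53(OPT-y)+N/k$.*

*(c) $\sum_s\Delta_s\kappa_s\le\frac25y+2N/k$.*

**Proof.** We construct the plan checkpoint by checkpoint. We also maintain a set $O'\subseteq O$ of *live* links, initially $O$, such that $\Lambda\cup O'$ is feasible.

At checkpoint $i$, before any purchase, let $H_i$ be the graph $PS\cup O'$ with the current supernodes contracted and loops deleted. Call a tree $K$ *private* if its component in $H_i$ contains no other tree and at most $k$ links. Let $O_K$ be the set of these links. Every edge of $K$ lies on a cycle of $H_i$, so $O_K$ covers $K$. Consequently
$$p(K)\le r(O_K)\le k,$$
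and $K$ has a class in $\{0,\dots,k^2\}$.

Put $(i,j)$ in the plan exactly when more than $3/5$ of the trees of class $j$ are private. For every private tree $K$ that is bought, *retire* the links of $O_K$ by removing them from $O'$. The invariant is preserved: bought trees are covered by the new list, and the component of an unbought tree loses no link. Let $\rho$ be the total residual weight of all retired links, each measured just before the purchase at which it is retired.

(a) In each phase, every leaf is crossed by a live link. Assign it to one such link. Each assigned pair $(s,S)$ accounts for a decrease of $\Delta_s$ in that link's residual weight, and this decrease precedes its retirement. This proves (a), and also
$$y+\rho\le OPT. \tag{4}$$

(b) Suppose that class $j$ is bought and has $h$ trees. Their prices sum to at most
$$\frac{h(j+1)}k\le\frac53\sum_{K\text{ private of class }j}r(O_K)+\frac hk.$$
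The sets $O_K$ are disjoint. The number of trees never increases, and a purchase reduces it by at least the number of trees bought. So at most $N$ trees are bought in the whole run. It follows that $\Pi\le\frac53\rho+N/k$, and (4) gives (b).

(c) Let $\tau_i$ and $a_i$ be the numbers of trees and leaves just before the purchase at checkpoint $i$, so that $a_i\ge2\tau_i$. Let $q_i$ be the number of private trees not bought at this checkpoint. By the choice of the plan, $q_i\le\frac35\tau_i$.

A component of $H_i$ containing an unbought tree either belongs to one of these $q_i$ trees, or contains at least two trees, or has more than $k$ links. The number of such components is therefore at most
$$q_i+\frac{\tau_i-q_i}2+\frac Nk\le\frac45\tau_i+\frac Nk\le\frac25a_i+\frac Nk. \tag{5}$$

In any later phase $s$, each component counted by $\kappa_s$ contains an edge of a tree not bought at checkpoint $i$. It thus contains a whole component counted in (5). Hence (5) bounds $\kappa_s$ for all phases between times $i/k$ and $(i+1)/k$. By Lemma 3.1, these intervals include all phases.

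For $i\ge1$, there are at least $a_i$ leaves throughout the interval preceding checkpoint $i$. Summing over the checkpoints processed gives
$$\sum_i\frac{a_i}k\le y+\frac{a_0}k\le y+\frac{2N}k.$$
Thus $\sum_s\Delta_s\kappa_s\le\frac25(y+2N/k)+N/k$, which implies (c). □

### 4.2 Decomposing an optimal solution

We use the 8-flow theorem of Jaeger [10] in the following form: *the edge set of a bridgeless graph is the union of three subgraphs in each of which all degrees are even.*

**Lemma 4.2** *For any run of Section 3.1 there are pieces $X_1,\dots,X_h$ and numbers $m_e\in\{1,2,3\}$, $e\in O$, such that each $e\in O$ belongs to at least $m_e$ of the pieces, and*
$$\sum_{j=1}^hw(X_j)\le\sum_{e\in O}m_ew_e+\frac{12N}k, \tag{6}$$
$$\sum_{j=1}^hb_s(X_j)\le\kappa_s+\frac{3N}{k^2}\qquad\text{for every phase }s. \tag{7}$$

**Proof.** *Atoms.* Apply Jaeger's theorem to $PS\cup O$, and partition each of the three subgraphs into cycles. Discard cycles without links. Each remaining cycle with at most $k$ links is called an *atom*.

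A cycle with $\ell>k$ links is cut into $\lceil\ell/k\rceil\le2\ell/k$ paths, each with between 1 and $k$ links. To each such path, with ends $u$ and $v$, we add $C_{uv}$, and we also call the result an atom.

Every atom is connected and bridgeless. Its links form a union of at most $k+1$ items and weigh at most $k+1$. There are at most $3N$ atoms, and at most $6N/k$ of them received a set $C_{uv}$. Every link of $O$ belongs to an atom. So does every sensitive edge joining distinct initial supernodes, because no cycle of $PS$ contains it.

*A forest on the atoms.* Let $\Gamma_s$ be the graph on the atoms in which two are adjacent if they meet a common supernode of $\Lambda_s$. By (P2), these graphs increase with $s$. Choose nested forests $\Phi_s\subseteq\Gamma_s$ such that $\Phi_s$ has the same components as $\Gamma_s$, and let $\Phi$ be the last one. If there are no phases, let $\Phi$ have no edges.

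Suppose two leaves of $\Lambda_s$ lie in the same component of the contracted graph $PS\cup O$. Each edge of a path between them belongs to an atom, and consecutive edges meet a common supernode. So all atoms meeting these leaves lie in one component of $\Gamma_s$. It follows that at most $\kappa_s$ components of $\Phi_s$ contain an atom meeting a member of $\mathcal L_s$.

*Splitting the forest.* While a component of $\Phi$ has at least $2k^2$ edges, root it and take a deepest vertex $A$ with at least $k^2$ edges below it. Each branch at $A$, including its edge to $A$, has at most $k^2$ edges. We can therefore select branches with between $k^2$ and $2k^2-1$ edges in total. Detach them from $A$ and attach them to a new copy of $A$.

A detached component is never split again, so at most $3N/k^2$ copies are created. Each component of the resulting forest $\Phi'$ has at most $2k^2$ atoms, counting copies. The links of these atoms form a union of at most $2k^2(k+1)\le4k^3$ items. These unions are our pieces.

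*Weights.* For $e\in O$, consider the original atoms whose defining cycle or path contains $e$. There are between one and three of them. Let $m_e$ be the number of components of $\Phi'$ containing them. The added sets $C_{uv}$ weigh at most $6N/k$ in total, and the copies weigh at most $(k+1)\cdot3N/k^2\le6N/k$. This proves (6).

*Supernodes.* Let $\Phi'_s$ be the spanning subforest of $\Phi'$ whose edges come from $\Phi_s$. Each split divides at most one component into two. Hence at most $\kappa_s+3N/k^2$ components of $\Phi'_s$ contain an atom meeting a member of $\mathcal L_s$.

Each component of $\Phi'_s$ belongs to one piece $X_j$. By (P3), each of its atoms lies in one supernode of $\Lambda_s\cup X_j$. Adjacent atoms meet a common supernode of $\Lambda_s$, so the whole component lies in one supernode of $\Lambda_s\cup X_j$. Every leaf touched by $X_j$ meets one of the atoms of that piece, and (7) follows. □

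### 4.3 The approximation guarantee

**Proof of Theorem 2.1.** Consider the plan of Lemma 4.1 and the pieces of Lemma 4.2. Give each of these pieces value $1/10$ in (3), adding the values if a piece occurs more than once.

A pair $(s,S)$ assigned to $e$ is touched by at least $m_e$ of the pieces. Since $\psi$ is nonincreasing, the second term of (3) is at most $2\sum_{e\in O}y_e\psi(m_e/10)$.

By (7), Lemma 3.1 and Lemma 4.1(c),
$$\sum_{j=1}^h\sum_s\Delta_s\,b_s(X_j)\le\frac25y+\frac{5N}k.$$
Together with (6), this bounds the optimal value of (3) by
$$\sum_{e\in O}\Big(\frac{m_e}{10}\,w_e+2y_e\,\psi\big(\tfrac{m_e}{10}\big)\Big)+0.08\,y+\frac{2.2N}k.$$
Since $y_e\le w_e$ and $m_e\le3$, inequality (2) shows that the summand for $e$ is at most
$$1.9098\,y_e+0.3\,(w_e-y_e).$$

By Lemmas 3.2, 3.3 and 4.1(b), the solution for this plan has weight at most
$$1.9898\,y+\Big(0.3+\frac53\Big)(OPT-y)+\frac{3.2N}k.$$
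As $y\le OPT$ and $0.3+5/3<1.9898$, this is at most $1.9898\,OPT+4N/k$. Undoing the scaling multiplies the additive term by $D$. The algorithm tries all plans, so its output satisfies the same bound. □

## 5 Conclusions

For general two-dimensional tables with all internal cells available and weights in a fixed range $[1,W]$, the information loss can be approximated in polynomial time within a factor of 1.99. The factor is independent of both $W$ and the pattern of sensitive cells. The result is theoretical, as the enumeration of pieces is far too large for practical use.

We have not settled the case of unrestricted weights. The quantity $D$ enters the proof in two essential places: it bounds the duration of the growth, and it pays for closing the segments of a long cycle. Removing the additive term by this approach would require an efficient search over pieces of unbounded size.

Our guarantee is relative to the integer optimum. We do not determine whether the linear relaxation of Fischetti and Salazar, with or without their comb inequalities, has integrality gap below 2 for arbitrary patterns of sensitive cells.
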